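# Sharp Hitting Times for Discrete Beckmann Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete Beckmann transport models generate a sequence of $L$ tokens from a vocabulary of size $V$ by following a time-independent flow until it reaches a vertex of a product of simplices. Tang and Wang proved that the hitting time $\tau$ is almost surely finite, with a bound that involves an uncontrolled entry time. We give sharp estimates of $\tau$ that hold for every data distribution. For a Gaussian prior, $\tau$ concentrates at $1$ in a window of exact order $(VL)^{-1/2}$. For large vocabularies, it equals the normalized norm of the initial noise up to a smaller error, which gives a central limit theorem independent of the data. We also determine the worst-case exponential decay rate of its tail up to a factor $1+O(1/(VL))$. As a consequence, the truncated flow has a total variation cutoff at time $1$.

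## 1 Introduction

An autonomous flow replaces the time-dependent velocity of flow matching by a single vector field. Lee et al. [2] showed that this field transports the prior exactly to suitable singular targets. Tang and Wang [1] developed the construction for language. Their main convergence theorem [1, Theorem 3.1] states that almost every trajectory is absorbed at a vertex, at a time satisfying
$$\tau\le t_{\rm entry}+2r_1/\kappa_- .$$
Here $t_{\rm entry}$ is the time needed to come within a small radius $r_1$ of the limiting vertex, and $\kappa_-$ bounds the final speed from below.

This inequality does not say how long the flow must run. The entry time is only shown to be finite, and $r_1$ depends on the data, whose $V^L$ probabilities may be arbitrarily small. The question matters because a partially trained map is modeled in [1] as the flow truncated at a finite time.

We answer it by constructing **clocks**, functions of the state whose speed along the interpolant has a law that does not depend on the data. There are three **main contributions**.

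1. **Sharp concentration.** We prove a tail bound for $\tau-1$ with universal constants, and lower bounds showing that the window $(VL)^{-1/2}$ is optimal for every data distribution.
2. **A formula for the hitting time.** For large $V$, we identify $\tau$ as a function of the initial noise and obtain the limiting profile of the truncation error.
3. **The worst-case escape rate.** We find the slowest exponential tail that any data distribution can produce. Uniform data attain it asymptotically.

Appendix A compares these results with earlier work.

## 2 Preliminaries

**Sequences on the simplex.** Throughout, $V\ge2$, $L\ge1$ and $d:=VL\ge3$. Put
$$M_1:=\{e_1,\dots,e_V\}^L\subset\mathbb R^d,\qquad K:=\operatorname{conv}M_1=(\Delta^{V-1})^L .$$
The data distribution $\mu_1$ is any probability measure on $M_1$, and $\Omega:=\mathbb R^d\setminus\operatorname{supp}\mu_1$. We write $\delta(x)$ for the distance from $x$ to $K$, and $q(x)$ for its distance to the affine hull of $K$, which has codimension $L$.

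**Priors.** A prior $\mu_0$ is *admissible* if it has a positive $C^1$ density $f$ with $f(x)+|\nabla f(x)|=O(|x|^{-d-2})$ at infinity. This makes the field below $C^1$ on $\Omega$.

A *product prior of scale $\sigma$* has i.i.d. coordinates with density $\sigma^{-1}p(\cdot/\sigma)$. Here $p$ is a positive $C^1$ density with $p(z)+|p'(z)|\le C_pe^{-z^2/C_p}$. The main example is $\mathcal N(0,\sigma^2I_d)$.

For product priors we assume $\sigma^2V\ge1$. In the Gaussian case this says that $\mathbb E|x_0|^2\ge|x_1|^2$. It holds for every vocabulary at the default scale $\sigma=1$ of [1].

**The autonomous flow.** Let $x_0\sim\mu_0$, $x_1\sim\mu_1$ and $\alpha=1-t\sim\mathcal U(0,1)$ be independent, and set
$$I:=x_1+\alpha(x_0-x_1),\qquad b(x):=\mathbb E[x_1-x_0\mid I=x].$$
Let $\mu_t$ be the law of $I$ given $t$, and $\nu=\int_0^1\mu_t\,dt$ the law of $I$. We also write $\nu$ for its density.

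Let $X_s(x)$ solve $\dot X_s=b(X_s)$ with $X_0=x$, and let $\tau(x)$ be its lifetime in $\Omega$. If $\tau(x)<\infty$, the trajectory converges to a point $T(x)\in\operatorname{supp}\mu_1$, where it is frozen as in [1, 2]. For almost every $x$, $\tau(x)$ is the first hitting time of $M_1$ (Appendix B.1). We abbreviate $\tau=\tau(x_0)$ and $X_s=X_s(x_0)$.

**Constants.** Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ depend only on $p$. For Gaussian priors they are therefore universal.

## 3 Hitting Times on the Simplex

### 3.1 Gaussian Priors

Define
$$\gamma(\mu_1):=\sup\{\gamma\ge0:\mathbb E e^{\gamma\tau}<\infty\},\qquad 
\Gamma(n):=\frac L2\left(1+\sqrt{1+\frac{4\sigma^2n}{L(1-1/V)}}\right).$$

> **Theorem 3.1 (Sharp hitting time).** Let $\mu_0=\mathcal N(0,\sigma^2I_d)$ with $\sigma^2V\ge1$. The following hold for every $\mu_1$ on $M_1$.
>
> **(i) Concentration.** For all $\varepsilon>0$,
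> $$\mathbb P(|\tau-1|>\varepsilon)\le C\exp\Big(-c\min\big\{d\varepsilon^2,\ d+\sigma L\sqrt V\,\varepsilon\big\}\Big).$$
>
> **(ii) Optimality.** We have $\frac1{512d}\le\operatorname{Var}\tau\le\frac Cd$. If $d\ge C$ and $0<\varepsilon\le\frac18$, then
> $$\mathbb P(\tau<1-\varepsilon)\ge c\,e^{-Cd\varepsilon^2}.$$
>
> **(iii) Formula.** With $\eta:=(\sigma^{-1}+\sqrt{\log V})^2/\sqrt V$,
> $$\mathbb E\left|\tau(x_0)-\frac{|x_0|}{\sigma\sqrt d}\right|\le\frac{C\eta}{\sqrt d}.$$
> Hence $\sqrt{2d}\,(\tau-1)\Rightarrow\mathcal N(0,1)$ whenever $\eta\to0$, however $L$ and $\mu_1$ vary.
>
> **(iv) Escape rate.** We have $\gamma(\mu_1)\ge\Gamma(d-2)$. For uniform $\mu_1$, we also have $\gamma(\mu_1)\le\Gamma(d+3)+4e^{-d/80}$. Consequently,
> $$\inf_{\mu_1}\gamma(\mu_1)=\frac L2\left(1+\sqrt{1+\frac{4\sigma^2V^2}{V-1}}\right)\big(1+O(1/d)\big).$$

Appendix C contains the proof. No bound depends on the smallest sequence probability, the entropy of the data or the correlations between positions. Parts (i) and (ii) apply even to binary sequences, whose entropy can be proportional to the ambient dimension.

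Part (iv) explains why the tail in (i) cannot be Gaussian for all $\varepsilon$. For uniform data, the center of $K$ is a saddle point that delays nearby trajectories. For fixed $\sigma$ and large $V$, the resulting rate is asymptotic to $\sigma L\sqrt V$. The saddle also shows that almost everywhere convergence cannot be upgraded to convergence from every point.

### 3.2 Other Priors and Schedules

Exponential tails do not require a Gaussian or product prior.

> **Proposition 3.2 (General priors).** Let $\mu_0$ be admissible and $0<\theta<L$. For every $\mu_1$ and $s\ge0$,
> $$\mathbb P\big(\tau>1+\log_+q(x_0)+s\big)\le e^{-\theta s}\,\mathbb E\,q(x_0)^{-\theta}.$$
> The expectation on the right is finite and does not depend on $\mu_1$.

Concentration extends to product priors and to the self-stopping schedules of [1].

> **Proposition 3.3 (Product priors).** Let $\mu_0$ be a product prior with $\sigma^2V\ge1$. For every $\mu_1$:
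>
> **(i)** $\mathbb P(|\tau-1|>\varepsilon)\le Ce^{-cd\varepsilon^2}$ for $0<\varepsilon\le1$.
>
> **(ii)** For every $a\ge1$, the hitting time $\tau_a$ of the autonomous flow with schedule $\alpha_t=(1-t)^a$ satisfies $\mathbb E|\tau_a-1|\le C/\sqrt d$.

These are proved in Appendices C.2 and C.1, respectively.

### 3.3 Truncated Transport Maps

> **Corollary 3.4 (Cutoff).** In the setting of Theorem 3.1, let $\mathrm{TV}(s)$ be the total variation distance between $(X_s)_\#\mu_0$ and $\mu_1$. For $0<\varepsilon\le1$,
> $$\mathrm{TV}(1+\varepsilon)\le Ce^{-cd\varepsilon^2},\qquad \mathrm{TV}(1-\varepsilon)\ge1-Ce^{-cd\varepsilon^2}.$$
> If $\eta\to0$, then $\mathrm{TV}(1+z/\sqrt{2d})\to\mathbb P(\mathcal N(0,1)>z)$ for each $z\in\mathbb R$.

*Proof.* By Lemma 4.1 below, $T_\#\mu_0=\mu_1$. Trajectories with $\tau\le s$ therefore contribute a measure dominated by $\mu_1$. The others lie in $\Omega$, which is $\mu_1$-null. Thus $\mathrm{TV}(s)=\mathbb P(\tau>s)$, and Theorem 3.1 applies. ∎

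Applying the truncated map $X_\Delta$ a total of $n$ times gives $X_{n\Delta}$. The number of iterations needed for a fixed total variation accuracy is therefore $(1+O(d^{-1/2}))/\Delta$, rounded up.

## 4 Reading Time from the State

The proofs transfer estimates from the interpolant to the flow through the following identity. It is a form of the flux balance underlying [1, 2], and we claim no novelty for it.

> **Lemma 4.1 (Occupation).** For an admissible prior and every Borel $F\ge0$,
> $$\mathbb E\int_0^\tau F(X_s)\,ds=\mathbb E F(I).$$
> Moreover, $\mathbb E\tau=1$ and $T_\#\mu_0=\mu_1$.

A *clock* is a Lipschitz function $\varphi:\mathbb R^d\to\mathbb R$ that vanishes on $M_1$ and is $C^1$ outside a closed null set. Its speeds along the interpolant and along the flow are
$$v:=\partial_\alpha\varphi(I)=\nabla\varphi(I)\cdot(x_0-x_1),\qquad 
\bar v(x):=-b(x)\cdot\nabla\varphi(x)=\mathbb E[v\mid I=x].$$

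> **Lemma 4.2 (Clock inequality).** Almost surely, $\varphi(X_s)=\int_s^\tau\bar v(X_{s'})\,ds'$ for all $s\le\tau$. If $\Psi\ge0$ is convex on an open interval containing $v$ almost surely, then
> $$\mathbb E\int_0^\tau\Psi(\bar v(X_s))\,ds\le\mathbb E\Psi(v).$$

Appendix B proves both lemmas. Informally, a clock that starts near $1$ and runs at speed near $1$ forces $\tau$ to be near $1$.

We use three clocks, built from

- the sum of the negative parts of the coordinates, for concentration;
- the distance to $M_1$, for the formula;
- the distance $q$ to the affine hull, for the far tail.

Each is invariant under permuting the vocabulary separately at each position. These permutations act transitively on $M_1$ and preserve product priors, which is why the data drop out.

## 5 Conclusion

Although the autonomous field has no time input, its trajectories reach the data almost simultaneously. The order of the window and the worst-case tail depend only on $V$, $L$ and the noise scale. The results concern the exact field under independent coupling. They do not cover learned fields or minibatch optimal transport couplings, and we have not identified the limit law for fixed $V$ and $L\to\infty$.

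## Appendix A: Related Work

### A.1 Autonomous Transport

The closest results are [1, Theorem 3.1] and [2, Proposition 1]. The latter gives $\tau<\infty$ almost surely and $T_\#\mu_0=\mu_1$ for regular priors and regular targets on compact manifolds of codimension at least two. It includes finite targets and self-stopping schedules. Neither statement estimates the distribution of $\tau$. Guided versions of the flow are studied in [3]. We know of no earlier concentration inequality, limit law or sharp tail rate for this hitting time.

### A.2 Inferring Time from Noise

The idea that a noisy high-dimensional point reveals its noise level appears in [4, 5, 6]. Kadkhodaie et al. [5] show that blind diffusion samplers track an implicit schedule when the data have low intrinsic dimension. Helbling et al. [6] construct a "variance clock" with accuracy $O((d-k)^{-1/2})$ in a rank-$k$ spiked covariance model. We borrow their term. Our clocks need no low-dimensionality assumption, and we control their speed along the flow up to absorption.

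### A.3 Origins of the Tools

The endpoint form of $b$ and the Liouville computation in Appendix B are used in [1]. Decomposing a current into trajectories is classical; see [8]. The use of Jensen's inequality in Lemma 4.2 follows the convex cost argument for rectified flow [7] and the action bound of [2].

## Appendix B: Background on the Flow

In this appendix the prior is any admissible one.

### B.1 Form of the Field

Put $u:=1/\alpha$. The joint density of $(x_1,u,I)$ at $(y,u,x)$ is
$$\mu_1(y)\,u^{d-2}f(y+u(x-y)),\qquad u\ge1. \tag{1}$$
We use (1) to define conditional expectations at every $x\in\Omega$. Since $x_1-x_0=u(x_1-I)$,
$$\nu(x)=\sum_y\mu_1(y)\int_1^\infty u^{d-2}f(y+u(x-y))\,du,$$
$$(\nu b)(x)=\sum_y\mu_1(y)(y-x)\int_1^\infty u^{d-1}f(y+u(x-y))\,du .$$
Admissibility permits differentiation under these integrals, so $\nu>0$ and $b$ are $C^1$ on $\Omega$. The divergence of $(y-x)u^{d-1}f(y+u(x-y))$ is $-\partial_u[u^df(y+u(x-y))]$. Hence
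$$\nabla\cdot(\nu b)=f\quad\text{on }\Omega. \tag{2}$$

Write
$$\chi:=f/\nu,\qquad \lambda(x):=\mathbb E[u\mid I=x]\ge1,\qquad A_s:=\int_0^s\lambda(X_{s'})\,ds'\ge s.$$
Then $b(x)=\lambda(x)(m(x)-x)$, where $m(x):=\mathbb E[ux_1\mid I=x]/\lambda(x)\in K$. Variation of constants gives $X_s\in e^{-A_s}x_0+(1-e^{-A_s})K$ for $s<\tau$. In particular,
$$q(X_s)=e^{-A_s}q(x_0),\qquad \delta(X_s)\le e^{-A_s}\delta(x_0). \tag{3}$$

Trajectories are thus bounded. One with finite lifetime eventually leaves each compact subset of $\Omega$, so it converges to a point of the finite set $\operatorname{supp}\mu_1$. If $q(x_0)>0$, then (3) shows that it does not meet $M_1$ earlier.

### B.2 Proof of Lemma 4.1

**Step 1: Domination.** Define $\tilde\nu$ by $\int F\,d\tilde\nu=\mathbb E\int_0^\tau F(X_s)\,ds$. Liouville's formula and (2) give
$$\nu(X_s(x))\det DX_s(x)=\nu(x)\exp\int_0^s\chi(X_{s'}(x))\,ds'.$$
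Let $\tau_-(z)$ be the backward lifetime of $z$ in $\Omega$. The map $X_s$ is a diffeomorphism from $\{\tau>s\}$ onto $\{\tau_->s\}$. Changing variables to $z=X_s(x)$ yields
$$\int F\,d\tilde\nu=\int F(z)\nu(z)\left[\int_0^{\tau_-(z)}\chi(X_{-s}(z))\,e^{-\int_0^s\chi(X_{-s'}(z))\,ds'}\,ds\right]dz .$$
The bracket is at most $1$. Hence $\tilde\nu\le\nu$, and $\tau<\infty$ almost surely.

**Step 2: Equality.** By (3), $\frac d{ds}q(X_s)=-(\lambda q)(X_s)$, so $\int\lambda q\,d\tilde\nu=\mathbb Eq(x_0)$. Since $q(I)=\alpha q(x_0)$, we also have
$$\int\lambda q\,d\nu=\mathbb E[u\,q(I)]=\mathbb Eq(x_0)<\infty.$$
As $\lambda q>0$ almost everywhere, $\tilde\nu=\nu$. Taking $F=1$ gives $\mathbb E\tau=1$.

**Step 3: Endpoint law.** The function $|b|$ is $\nu$-integrable. For $F\in C^1_c(\mathbb R^d)$, therefore,
$$\mathbb EF(T(x_0))-\mathbb EF(x_0)=\int b\cdot\nabla F\,d\nu=\mathbb EF(x_1)-\mathbb EF(x_0).\qquad∎$$

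### B.3 Proof of Lemma 4.2

By Lemma 4.1, almost every trajectory spends zero time in the null set where $\varphi$ is not $C^1$, and satisfies $\int_0^\tau|\bar v(X_s)|\,ds<\infty$. The function $s\mapsto\varphi(X_s)$ is locally Lipschitz on $[0,\tau)$, has derivative $-\bar v(X_s)$ almost everywhere, and tends to $0$ at $\tau$. This proves the first claim.

For the second, Lemma 4.1 identifies the left side with $\mathbb E\Psi(\mathbb E[v\mid I])$. Conditional Jensen bounds this by $\mathbb E\Psi(v)$. ∎

## Appendix C: Theoretical Results

Appendix C.1 treats moderate deviations and C.2 the far tail. Appendices C.3, C.4 and C.5 prove parts (ii), (iii) and (iv) of Theorem 3.1.

We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm and use two standard facts [9, §§2.5–2.6]. First, $\mathbb P(|Y|>z)\le2\exp(-cz^2/\|Y\|_{\psi_2}^2)$. Second, independent variables satisfy
$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_{\psi_2}^2\le C\sum_i\|Y_i\|_{\psi_2}^2 .$$

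### C.1 Concentration: Proof of Proposition 3.3

**Step 1: The clock.** Let $R(x):=\sum_i(x_i)_-$, where $z_-=\max\{-z,0\}$. Condition on $x_1$. Call its $L$ coordinates equal to $1$ *on*, and the others *off*. Let $\xi_i$ be the coordinates of $x_0$, and put $U_i:=1-\xi_i$. Then $R_\alpha:=R(I)$ and its derivative in $\alpha$ are
$$R_\alpha=\alpha\sum_{\rm off}(\xi_i)_-+\sum_{\rm on}(\alpha U_i-1)_+,\qquad 
R'_\alpha=\sum_{\rm off}(\xi_i)_-+\sum_{\rm on}U_i\mathbf 1_{\{\alpha U_i>1\}} .$$
Their laws do not depend on $x_1$.

Define $r(\alpha):=\mathbb ER_\alpha$ by this formula for every fixed $\alpha\ge0$. The function $r$ is $C^1$, with $r(0)=0$ and
$$r_0:=r'(0)=(d-L)\,\mathbb E(\xi_1)_-\ge c\sigma d.$$
Since $\sigma^2V\ge1$, we have $L\le\sigma d$ and $L/\sigma\le\sigma d$. If $p_U$ denotes the density of $U_i$, it follows that
$$r_0\le r'\le r_0+CL(1+\sigma)\le Cr_0,$$
$$0\le\alpha r''(\alpha)=L\alpha^{-2}p_U(1/\alpha)\le L\sup_z\frac{(1-\sigma z)^2p(z)}{\sigma}\le CL(\sigma^{-1}+\sigma)\le Cr_0 .$$
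Consequently, for $\alpha>0$ and $\beta\ge0$,
$$|r'(\beta)-r'(\alpha)|\le Cr_0\,|\beta/\alpha-1|. \tag{4}$$
Indeed, the bound on $r''$ gives (4) when $\beta\ge\alpha/2$, and the bound on $r'$ gives it otherwise.

The function $\varphi:=r^{-1}\circ R$ is a clock. With $\beta:=\varphi(I)$, its speed is $v=R'_\alpha/r'(\beta)\ge0$.

**Step 2: Its fluctuations.** Fix $\alpha\in(0,1]$. The $i$th summand of $R_\alpha$ lies in $[0,\alpha(\xi_i)_-]$. Each on-summand of $R'_\alpha$ lies in $[0,1+(\xi_i)_-]$. Therefore
$$\|R_\alpha-r(\alpha)\|_{\psi_2}\le C\alpha\sigma\sqrt d,\qquad 
\|R'_\alpha-r'(\alpha)\|_{\psi_2}\le C\sqrt{\sigma^2d+L}\le C\sigma\sqrt d .$$
We have $|\beta-\alpha|\le|R_\alpha-r(\alpha)|/r_0$. By (4),
$$|v-1|\le|R'_\alpha-r'(\alpha)|/r_0+C|\beta/\alpha-1|.$$
Thus, conditionally on any $\alpha\in(0,1]$,
$$\|\beta/\alpha-1\|_{\psi_2}+\|v-1\|_{\psi_2}\le C/\sqrt d. \tag{5}$$
Taking $\alpha=1$ gives $\|\varphi(x_0)-1\|_{\psi_2}\le C/\sqrt d$.

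**Step 3: Transfer to the flow.** Let $d^{-1/2}\le\varepsilon\le\frac12$, and put
$$Y:=\int_0^\tau\big(|\bar v(X_s)-1|-\varepsilon\big)_+\,ds.$$
Lemma 4.2 and (5) give
$$|\varphi(x_0)-\tau|\le\varepsilon\tau+Y,\qquad 
\mathbb EY\le\mathbb E(|v-1|-\varepsilon)_+\le Cd^{-1/2}e^{-cd\varepsilon^2}.$$
Outside an event of probability $Ce^{-cd\varepsilon^2}$, both $Y\le\varepsilon$ and $|\varphi(x_0)-1|\le\varepsilon$ hold. In that case
$$|\tau-1|\le2\varepsilon+\varepsilon\tau\le3\varepsilon+\tfrac12|\tau-1|,$$
so $|\tau-1|\le6\varepsilon$. For $\varepsilon<d^{-1/2}$ the same probability bound is trivial after enlarging $C$. Rescaling $\varepsilon$ proves (i).

**Step 4: Other schedules.** For uniform $t$, the variable $(1-t)^a$ has density $W(\alpha)=\alpha^{1/a-1}/a$. Expectations below still refer to uniform $\alpha$.

Changing variables from $t$ to $\alpha$ shows that the new schedule leaves the current $\nu b$ unchanged and multiplies $\nu$ by $\bar W(x):=\mathbb E[W(\alpha)\mid I=x]$. The new field is $b/\bar W$, so
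$$\tau_a=\int_0^\tau\bar W(X_s)\,ds.$$

Extend $W$ to $(0,\infty)$ by the same formula. Let $F:=W(\beta)v$ if $\beta>0$, and $F:=0$ otherwise. Since $\varphi(X_s)$ is absolutely continuous and decreases to $0$, the chain rule gives
$$\int_0^\tau\mathbb E[F\mid I=x]\big|_{x=X_s}\,ds=\varphi(x_0)^{1/a}.$$
Lemma 4.1 now yields $\mathbb EF=\mathbb E\varphi(x_0)^{1/a}$ and
$$\mathbb E\big|\tau_a-\varphi(x_0)^{1/a}\big|\le\mathbb E|W(\alpha)-F|=2\,\mathbb E(W(\alpha)-F)_++\mathbb EF-1 .$$
Furthermore,
$$F/W(\alpha)\ge(1-|\beta/\alpha-1|)_+(1-|v-1|)_+\ge1-|\beta/\alpha-1|-|v-1| .$$
Since (5) is uniform in $\alpha$, we obtain $\mathbb E(W(\alpha)-F)_+\le C/\sqrt d$. Finally, $|\varphi(x_0)^{1/a}-1|\le|\varphi(x_0)-1|$, whose mean is at most $C/\sqrt d$. This proves (ii). ∎

### C.2 The Far Tail

**Proof of Proposition 3.2.** The function $q$ is a clock with speed $v=q(x_0)>0$. On $\{\tau>1\}$, Jensen's inequality over the last unit of time gives
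$$\int_0^\tau\bar v(X_s)^{-\theta}\,ds\ge\Big(\int_{\tau-1}^\tau\bar v(X_s)\,ds\Big)^{-\theta}=q(X_{\tau-1})^{-\theta}.$$
Apply Lemma 4.2 with $\Psi(z)=z^{-\theta}$ and use (3):
$$\mathbb E\big[q(x_0)^{-\theta}e^{\theta A_{\tau-1}};\ \tau>1\big]\le\mathbb E\,q(x_0)^{-\theta}. \tag{6}$$
By admissibility, the projection of $x_0$ onto the $L$-dimensional normal space has a bounded density. The right side is therefore finite for $\theta<L$. Markov's inequality and $A_{\tau-1}\ge\tau-1$ finish the proof. ∎

**From here on the prior is Gaussian.** To sharpen (6), we need lower bounds on $\lambda$. Fix $x\in\Omega$ and $y\in\operatorname{supp}\mu_1$, and put
$$\rho:=|x-y|,\quad \kappa:=\langle y,x-y\rangle,\quad \lambda_y:=\mathbb E[u\mid I=x,x_1=y],\quad S:=\sigma^2(d-2).$$
By (1), the conditional density of $u$ is
$$\pi(u)\propto u^{d-2}\exp\Big(-\frac{\rho^2u^2+2\kappa u}{2\sigma^2}\Big),\qquad u\ge1. \tag{7}$$
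The identity $\int_1^\infty\pi'=-\pi(1)\le0$ and Jensen's inequality give
$$\rho^2\lambda_y+\kappa\ge S\int_1^\infty u^{-1}\pi(u)\,du\ge S/\lambda_y. \tag{8}$$

**Proof of Theorem 3.1(i).**

*Step 1: A pathwise bound.* Let $H:=\delta(x)+\sqrt{2L}$. Since $K$ has diameter $\sqrt{2L}$, we have $\rho\le H$ and $\kappa\le\sqrt L\rho\le H^2\lambda_y$. By (8), $2H^2\lambda_y^2\ge S\ge\sigma^2d/3$. Averaging over $y$ gives
$$\lambda(x)\ge\max\Big\{1,\frac{B}{\delta(x)+\sqrt{2L}}\Big\},\qquad B:=\sigma\sqrt{d/6}.$$
Using $ds=dA/\lambda$ and (3), for $s<\tau$ we get
$$s\le\int_0^\infty\min\Big\{1,\frac{\delta(x_0)e^{-A}}B\Big\}\,dA+\frac{\sqrt{2L}}BA_s\le1+\log_+\frac{\delta(x_0)}B+\frac{4A_s}{\sigma\sqrt V}.$$
Since $\delta(x_0)\le|x_0|+\sigma\sqrt d$, it follows on $\{\tau>1\}$ that
$$\tau\le3+\frac{|x_0|}{\sigma\sqrt d}+\frac{4A_{\tau-1}}{\sigma\sqrt V}. \tag{9}$$

*Step 2: An exponential moment.* The variable $q(x_0)$ is the norm of an $L$-dimensional Gaussian with covariance $\sigma^2I_L$ and mean of norm $\sqrt{L/V}\le\sigma\sqrt L$. Thus $\mathbb Eq(x_0)^{L/2}\le(C\sigma\sqrt L)^{L/2}$.

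The unit ball of $\mathbb R^L$ has volume at most $(2\pi e/L)^{L/2}$. Hence $\mathbb P(q(x_0)\le z)\le(z/z_0)^L$ with $z_0:=\sigma\sqrt{L/e}$, and so $\mathbb Eq(x_0)^{-L/2}\le2z_0^{-L/2}$. Cauchy–Schwarz and (6) with $\theta=L/2$ give
$$\mathbb E\big[e^{LA_{\tau-1}/4};\ \tau>1\big]\le\big(\mathbb Eq(x_0)^{-L/2}\,\mathbb Eq(x_0)^{L/2}\big)^{1/2}\le C^L .$$

*Step 3: Combining the ranges.* Suppose $\varepsilon\ge8$ and $\tau>1+\varepsilon$. By (9), either $|x_0|>\sigma\sqrt d\,\varepsilon/4$ or $A_{\tau-1}>\sigma\sqrt V\varepsilon/8$. Gaussian concentration gives $\mathbb P(|x_0|/\sigma>\sqrt d+z)\le e^{-z^2/2}$, so
$$\mathbb P(\tau>1+\varepsilon)\le e^{-d\varepsilon^2/128}+C^Le^{-\sigma L\sqrt V\varepsilon/32}.$$
Because $\sigma\sqrt V\ge1$, the last term is at most $e^{-\sigma L\sqrt V\varepsilon/64}$ once $\varepsilon$ exceeds a universal $\varepsilon_0\ge8$. Proposition 3.3(i) also bounds the probability by $Ce^{-cd}$. The inequality $\min\{z_1,z_2+z_3\}\le z_2+\sqrt{z_1z_3}$ now proves the claim for $\varepsilon\ge\varepsilon_0$.

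For $\varepsilon\le\varepsilon_0$, use Proposition 3.3(i) at $\min\{\varepsilon,1\}$ and decrease $c$. ∎

### C.3 Lower Bounds: Proof of Theorem 3.1(ii)

Since $\mathbb E\tau=1$, integrating (i) gives $\operatorname{Var}\tau\le C/d+Ce^{-cd}\le C/d$.

**Step 1: An entropy bound.** For $0\le t\le0.6$ we have $-\log(1-t)\le t+t^2$. Convexity of relative entropy and $L/\sigma^2\le d$ then give
$$\mathrm{KL}(\mu_t\|\mu_0)\le\frac{t^2L}{2\sigma^2}+\frac d2\big((1-t)^2-1-2\log(1-t)\big)\le2dt^2. \tag{10}$$
By Pinsker's inequality, the total variation distance between $\mu_t$ and $\mu_0$ is at most $t\sqrt d$.

**Step 2: Variance.** Let $E:=\{x:|\tau(x)-1|\le\varepsilon\}$ and $P:=\mu_0(E)$. Since $\tau(X_s)=\tau-s$, each trajectory spends time at most $2\varepsilon$ in $E$. Note that $P/\sqrt d<0.6$. Lemma 4.1 and Step 1 give
$$2\varepsilon\ge\nu(E)\ge\int_0^{P/\sqrt d}(P-t\sqrt d)\,dt=\frac{P^2}{2\sqrt d}.$$
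For $\varepsilon=1/(16\sqrt d)$ this forces $P\le\frac12$. Hence $\operatorname{Var}\tau\ge\varepsilon^2/2=1/(512d)$.

**Step 3: Deviations.** Now let $E:=\{x:\tau(x)<1-\varepsilon\}$ and
$$t_0:=2(\varepsilon+\mathbb E|\tau-1|)\le2\varepsilon+C/\sqrt d.$$
Under the stated hypotheses, $t_0\le0.6$. By Lemma 4.1,
$$\nu(E^c)=\mathbb E(\tau-1+\varepsilon)_+\le t_0/2.$$
Some $t\le t_0$ therefore has $\mu_t(E)\ge\frac12$. Data processing for the partition $\{E,E^c\}$, together with (10), gives
$$2dt_0^2\ge\tfrac12\log\frac1{\mu_0(E)}-\log2.$$
Thus $\mu_0(E)\ge\frac14e^{-4dt_0^2}\ge ce^{-Cd\varepsilon^2}$. ∎

### C.4 The Formula: Proof of Theorem 3.1(iii)

Both $\tau$ and $|x_0|/(\sigma\sqrt d)$ are within $C/\sqrt d$ of $1$ in $L^1$. We may therefore assume that $\eta$ is smaller than a universal constant of our choice. Put $\vartheta:=\sigma^{-1}+\sqrt{\log V}$, so that $\eta=\vartheta^2/\sqrt V$. Since $\vartheta\ge\sqrt{\log2}$,
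$$d^{-1/2}+(\sigma\sqrt V)^{-1}+(\sigma^2V)^{-1}+\vartheta^3/V\le C\eta. \tag{11}$$

**Step 1: The clock.** Condition on $x_1$, with token $y_\ell$ at position $\ell$. Let $\xi^\ell_j$ be the coordinates of $x_0$, and define
$$Q:=|x_0-x_1|^2,\qquad N:=\mathbb EQ=\sigma^2d+L,\qquad U_\ell:=1+\max_{j\ne y_\ell}\xi^\ell_j-\xi^\ell_{y_\ell}.$$
Minimizing separately at each position gives
$$D_\alpha:=\operatorname{dist}(I,M_1)^2=\alpha^2Q-2\sum_\ell(\alpha U_\ell-1)_+ .$$
The $U_\ell$ are i.i.d., their law does not depend on $x_1$, and $\|U_\ell\|_4\le C\sigma\vartheta$.

Write $U_\ell=Z-\xi^\ell_{y_\ell}$. Conditioning on the independent variable $Z$ shows that the density $p_U$ of $U_\ell$ satisfies
$$|z|^3p_U(z)\le C\sigma^{-1}\big(\mathbb E|Z|^3+\sigma^3\big)\le C\sigma^2\vartheta^3.$$

Let $G(\alpha):=\mathbb ED_\alpha$ for fixed $\alpha\ge0$. Then $G(0)=G'(0)=0$ and $G''(\alpha)=2N-2L\alpha^{-3}p_U(1/\alpha)$. By (11) and the smallness of $\eta$,
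$$N\le2N(1-C\eta)\le G''\le2N. \tag{12}$$
Set $\varphi(x):=G^{-1}(\operatorname{dist}(x,M_1)^2)$. By (12), $2\sqrt G/G'\le2/\sqrt N$, so $\varphi$ is $2/\sqrt N$-Lipschitz. It is $C^1$ away from $M_1$ and finitely many hyperplanes, and is therefore a clock.

**Step 2: Expansion of its speed.** Fix $\alpha\in(0,1]$. Define $\zeta:=Q/N-1$ and errors $\epsilon_0,\epsilon_1$ by
$$D_\alpha-G(\alpha)=N\alpha^2(\zeta+\epsilon_0),\qquad D'_\alpha-G'(\alpha)=2N\alpha(\zeta+\epsilon_1).$$
We have $\operatorname{Var}Q=2\sigma^4d+4\sigma^2L$. Also $(\alpha U-1)_+\le\alpha^2U^2$ and $0\le U\mathbf 1_{\{\alpha U>1\}}\le\alpha U^2$. Independence across positions gives
$$\|\zeta\|_2\le\frac C{\sqrt d},\qquad\|\epsilon_0\|_2+\|\epsilon_1\|_2\le\frac{C\sqrt L\,\sigma^2\vartheta^2}N\le\frac{C\eta}{\sqrt d}.$$
Thus
$$\mathcal E:=|\epsilon_0|+|\epsilon_1|+\eta|\zeta|+\zeta^2+\epsilon_0^2$$
has mean at most $C\eta/\sqrt d$, uniformly in $\alpha$.

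Write $\varphi(I)=\alpha(1+z)$ with $z\ge-1$. The equation $G(\varphi(I))=D_\alpha$ and (12) give
$$2z+z^2=(\zeta+\epsilon_0)(1+O(\eta)),$$
where the last factor lies in $[1,2]$. Since $2+z\ge1$,
$$|z|\le2|\zeta+\epsilon_0|,\qquad z=\zeta/2+O(\mathcal E). \tag{13}$$

The speed is $v=D'_\alpha/G'(\varphi(I))$. On the event $|\zeta|+|\epsilon_0|\le\frac14$ we have $|z|\le\frac12$, and (12) and (13) yield
$$v-1=\frac{\zeta+\epsilon_1-z(1+O(\eta))}{(1+z)(1+O(\eta))}=\frac\zeta2+O(\mathcal E). \tag{14}$$
Outside that event, $\zeta^2+\epsilon_0^2\ge\frac1{32}$, while the Lipschitz bound gives $|v|\le2\sqrt{1+\zeta}$. So $v-1=\zeta/2+O(\mathcal E)$ holds there too.

**Step 3: Conditioning removes the leading term.** Along the ray $x_0=y+u(x-y)$,
$$\partial_u\big[u^{d-1}f(x_0)\big]=u^{d-2}f(x_0)\big(d-1-\sigma^{-2}\langle x_0,x_0-y\rangle\big).$$
Integrate over $u\ge1$, average over $y$ and use (1). This gives the exact identity
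$$\mathbb E[\langle x_0,x_0-x_1\rangle\mid I]=\sigma^2(d-1+\chi(I)).$$
Now $\mathbb E\chi(I)=1$ and
$$N\zeta=\big(\langle x_0,x_0-x_1\rangle-\sigma^2d\big)-\langle x_0,x_1\rangle.$$
Hence, by (11),
$$\mathbb E\big|\mathbb E[\zeta\mid I]\big|\le\frac{2\sigma^2+\sigma\sqrt L}N\le\frac{C\eta}{\sqrt d}.$$
Lemmas 4.1 and 4.2, together with (14), now imply
$$\mathbb E|\varphi(x_0)-\tau|\le\mathbb E|\bar v(I)-1|\le\tfrac12\mathbb E\big|\mathbb E[\zeta\mid I]\big|+C\,\mathbb E\mathcal E\le\frac{C\eta}{\sqrt d}.$$

**Step 4: The initial reading.** At $\alpha=1$, (13) gives $\varphi(x_0)=1+\zeta/2+O(\mathcal E)$. With $\zeta_0:=|x_0|^2/(\sigma^2d)-1$,
$$\zeta-\zeta_0=-\frac{L\zeta_0+2\langle x_0,x_1\rangle}N,\qquad\frac{|x_0|}{\sigma\sqrt d}=1+\frac{\zeta_0}2+O(\zeta_0^2).$$
Since $\mathbb E\zeta_0^2=2/d$, (11) bounds both $\mathbb E|\zeta-\zeta_0|$ and $\mathbb E\zeta_0^2$ by $C\eta/\sqrt d$. This proves the formula.

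If $\eta\to0$, then $d\to\infty$ and $\sqrt{d/2}\,\zeta_0\Rightarrow\mathcal N(0,1)$ by the classical central limit theorem. The limit law for $\tau$ follows. ∎

### C.5 The Escape Rate: Proof of Theorem 3.1(iv)

Put $h(x):=L-|x|^2$ and $h_*:=L(1-1/V)$, so that $0\le h\le h_*$ on $K$. Fix $h_1>h_*$. Choose $\delta_1>0$ such that $-4S\le h(x)\le h_1$ whenever $\delta(x)\le\delta_1$.

**Step 1: A differential inequality.** Let $x\in\Omega$ satisfy $\delta(x)\le\delta_1$. Since $|y|^2=L$, the quantities in (8) satisfy
$$\kappa=-\tfrac12(h+\rho^2),\qquad\rho^2=h-2\langle x,y-x\rangle.$$
Substitute the first identity into (8) and multiply by $\lambda_y/(\lambda_y-\frac12)$:
$$\rho^2\lambda_y\ge\frac h2+\frac{S+h/4}{\lambda_y-1/2}.$$
Now average over $y$ given $I=x$. By the second identity, the left side becomes $\lambda h+b\cdot\nabla h$. The right side is convex in $\lambda_y$ because $S+h/4\ge0$.

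Set $w:=\lambda-\frac12\ge\frac12$ and $w_1:=\sqrt{1/4+S/h_1}$. Jensen's inequality gives
$$b\cdot\nabla h\ge\frac Sw-h\Big(w-\frac1{4w}\Big)\ge h_1\Big(\frac{w_1^2}w-w\Big)\ge2h_1(w_1-w). \tag{15}$$

**Step 2: The bound for all data.** Let $\lambda_1:=\frac12+w_1$ and $s_0:=\log_+(\delta(x_0)/\delta_1)$. By (3), inequality (15) holds along the trajectory after time $s_0$. Integrating it yields
$$A_s\ge\lambda_1(s-s_0)-\frac{h_1+4S}{2h_1}\qquad(s<\tau).$$
For $s<s_0$ this bound is trivial.

Fix $0<\theta<L$. On $\{\tau>1\}$ we obtain
$$e^{\theta\lambda_1\tau}\le C'(1+|x_0|)^{C'}\,q(x_0)^{-\theta}e^{\theta A_{\tau-1}},$$
where $C'$ may depend on all the fixed parameters. The variable $|x_0|$ has moments of every order. Hölder's inequality and (6) therefore show that $\mathbb Ee^{\gamma\tau}<\infty$ for all $\gamma<\theta\lambda_1$. Letting $\theta\uparrow L$ and $h_1\downarrow h_*$ gives $\gamma(\mu_1)\ge\Gamma(d-2)$.

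**Step 3: The saddle for uniform data.** Let $\mu_1$ be uniform and let $\bar x:=(1/V,\dots,1/V)$. The field is equivariant under permutations of the tokens at each position and under permutations of the positions. In particular, $b(\bar x)=0$.

Write $x=\bar x+x_\parallel+x_\perp$, with components tangent and normal to the affine hull of $K$. Then $b_\perp(x)=-\lambda(x)x_\perp$. Also $b_\parallel(\bar x+x_\perp)=0$, because token permutations fix $\bar x+x_\perp$ and fix no nonzero tangent vector.

The tangential block of $Db(\bar x)$ commutes with these symmetries. Token permutations force it to be a scalar on each position, with no cross terms. Position permutations make these scalars equal to one number $\omega$. Evaluating (2) at $\bar x$ gives $\operatorname{tr}Db(\bar x)=\chi(\bar x)$, that is,
$$(d-L)\,\omega=L\lambda(\bar x)+\chi(\bar x)>0.$$

Fix $\epsilon>0$. On a small cylinder $\{|x_\parallel|,|x_\perp|\le\varrho\}\subset\Omega$, we have $|b_\parallel|\le(\omega+\epsilon)|x_\parallel|$. The norm $|x_\perp|$ never increases along the flow. By Grönwall's inequality, a trajectory starting with $|x_\perp|<\varrho$ and $|x_\parallel|<\varrho e^{-(\omega+\epsilon)s}$ stays in the cylinder until time $s$. Hence
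$$\mathbb P(\tau>s)\ge c'e^{-(d-L)(\omega+\epsilon)s},$$
with $c'>0$ independent of $s$. Letting $\epsilon\downarrow0$ gives
$$\gamma(\mu_1)\le L\lambda(\bar x)+\chi(\bar x). \tag{16}$$

**Step 4: Evaluation at the center.** At $\bar x$, every vertex has $\rho^2=h_*$ and $\kappa=-h_*$. The density (7) becomes
$$\pi(u)\propto u^{d-2}e^{-h_*(u-1)^2/(2\sigma^2)}.$$
Its mean is $\lambda(\bar x)$, and $\pi(1)=\chi(\bar x)$ by (1).

We have $h_*/\sigma^2\le d-L\le2(d-2)$. On $[1,\frac54]$, therefore,
$$(\log\pi)'\ge(d-2)\big(\tfrac45-\tfrac12\big)\ge d/10.$$
It follows that
$$1\ge\chi(\bar x)\int_0^{1/4}e^{zd/10}\,dz\ge\tfrac14\chi(\bar x)\,e^{d/80},$$
so $\chi(\bar x)\le4e^{-d/80}$.

Next, the identity $\int_1^\infty(u\pi)'=-\pi(1)$ and Jensen's inequality give
$$\lambda(\bar x)(\lambda(\bar x)-1)\le\int_1^\infty u(u-1)\pi(u)\,du=\frac{\sigma^2(d-1+\chi(\bar x))}{h_*}\le\frac{\sigma^2(d+3)}{h_*}.$$
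Thus $L\lambda(\bar x)\le\Gamma(d+3)$, and (16) gives the stated upper bound.

Finally, $\Gamma\ge1$ and $\Gamma(d+3)/\Gamma(d-2)\le\sqrt{(d+3)/(d-2)}$. The two bounds therefore give $\inf_{\mu_1}\gamma(\mu_1)=\Gamma(d)(1+O(1/d))$, which is the last assertion. ∎
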